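\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\bE}{\mathbb E}
\DeclareMathOperator{\bV}{\mathbb V}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\TV}{TV}
\newcommand{\tX}{\widetilde X}
\newcommand{\ate}{\tau^{\mathrm{ATE}}}
\newcommand{\kB}{k_{\mathrm B}}
\newcommand{\kA}{k_{\mathrm A}}

\title{The minimax sample size for causal inference in observational studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Yang and Li expressed the sample size of an observational study through a few summary inputs. Their formula concerns one weighting estimator with a known propensity score, and assumes normal linear predictors, homoscedastic errors and a constant treatment effect. We remove these restrictions and determine, to first order for small effects, the smallest sample size at which any test attains a given level and power over all populations compatible with the inputs. For a constant effect and an unknown logistic propensity score, it is the sample size of a randomized trial multiplied by $(1-R^2)/\phi^2$. Here $\phi$ is the Bhattacharyya overlap coefficient and $R^2$ is the R-squared of the outcome on the covariates. This is strictly less than the earlier formula whenever $\phi<1$, and it replaces exponential growth in $1/\phi^2$ by linear growth. Effect heterogeneity contributes an explicit further factor, up to a sharp threshold at which no sample size suffices. We also obtain a formula for the inverse probability weighting estimator with an estimated propensity score and heterogeneous effects.
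\end{abstract}

\section{Introduction}

A randomized trial can be sized from four numbers: the level $\alpha$, the power $\beta$, the standardized effect size and the treatment proportion. The resulting formula does not depend on the shape of any distribution, which is why it can be used before data exist. An observational study must also adjust for confounders. The cost of that adjustment depends on the joint distribution of covariates, treatment and outcome, about which the investigator knows only a few summaries at the design stage.

Shook-Sa and Hudgens (2022) measured this cost by a design effect computed from the distribution of inverse probability weights. Liu, Yang and Li (2025), henceforth LYL, reduced the required information to an overlap coefficient and a confounding coefficient. Their Theorem 2 evaluates the variance of the H\'ajek estimator with the true propensity score, under joint normality of the treatment and outcome predictors, homoscedasticity and a constant effect. The approach has been extended to survival outcomes (Yang et al., 2026a), hybrid controlled trials (Zhu et al., 2026) and trials supplemented by observational data (Cui et al., 2026). Yang et al. (2026a,b) use the overlapping area of two densities as the overlap coefficient. Each of these calculations turns the overlap coefficient into a variance through a Beta or logit-normal working distribution. Hong et al. (2026) stress a separate issue: the variance should be that of the estimator actually used, including its fitted propensity score model. These results leave open how many units are needed when only the summaries are known and the analyst may choose the test.

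In this paper we answer that question. Theorem \ref{thm:main} gives the minimal sample size, including its leading constant, over all tests and for either overlap coefficient. The covariate distribution is arbitrary, the coefficients of the propensity score are unknown, and the scores may come arbitrarily close to $0$ and $1$. The outcome may be nonlinear and heteroscedastic, and the effect may be heterogeneous. For a constant effect the answer is smaller than the LYL formula (Corollary \ref{cor:compare}), and a simple estimator achieves it in each fixed population under mild moment conditions (Proposition \ref{prop:simple}). For investigators who keep the H\'ajek estimator and a normal linear model, Theorem \ref{thm:ipw} supplies the correction for estimating the propensity score, which LYL omit because it appeared to require individual data.

Several ingredients come from earlier work. Crump et al. (2009) and Li et al. (2018) showed that precision improves when units with extreme scores are downweighted. The tilting function $\{e(1-e)\}^{1/2}$ that we use belongs to the family of Zhao (2019) and arises from entropy calibration in Wang (2026). Inference that allows for worst-case bias, with lower bounds from a hardest pair of alternatives, follows Donoho (1994) and Armstrong and Koles\'ar (2021). Kwon and Sun (2025) develop it under a bound on the variance of conditional effects, and Cui et al. (2026) use it for planning within a Gaussian model. Our contribution is to solve the design problem over all populations with given summaries, and to construct a test that attains the solution uniformly. The test stratifies the sample along the low-crossing paths of Chazelle and Welzl (1989).

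\section{Variance and sample size based on inverse probability weighting}

We observe $N$ independent copies of $(X,Z,Y)$. Here $X\in\mathbb R^p$ is a covariate vector, $Z$ is a binary treatment, and $Y=Y(Z)$ is one of two potential outcomes. Write
\[
\tX=(1,X')',\quad e=e(X)=\Pr(Z=1\mid X),\quad v=e(1-e),\quad W_e=\logit e .
\]
Let $\Delta=Y(1)-Y(0)$, $\tau(X)=\bE(\Delta\mid X)$ and $\ate=\bE\Delta$. The study should detect an average effect $\tau>0$ by a one-sided test, where $0<\alpha<1/2<\beta<1$. The standardized effect is $\widetilde\tau=\tau/S$, with $S$ the outcome standard deviation. We write $\Phi$ for the standard normal distribution function and $z_q=\Phi^{-1}(q)$.

Put $\xi_z=\bE Y(z)$. With the true propensity score, the H\'ajek inverse probability weighting estimator has asymptotic variance
\begin{equation}\label{eq:V}
V=\bE\left[\frac{\{Y(1)-\xi_1\}^2}{e}+\frac{\{Y(0)-\xi_0\}^2}{1-e}\right].
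\end{equation}
LYL take $Y(z)=f(X)+z\tau+\epsilon$ with homoscedastic $\epsilon$, and assume that $f(X)$ and $W_e\sim\mathsf N(\mu_e,\sigma_e^2)$ are jointly normal. With $\rho=\mathrm{cor}\{Y(z),W_e\}$, they obtain
\begin{equation}\label{eq:LYL}
N=\widetilde V\,\frac{(z_{1-\alpha}+z_\beta)^2}{\widetilde\tau^2},\qquad
\widetilde V=2\left\{1+(1+\rho^2\sigma_e^2)\exp(\sigma_e^2/2)\cosh\mu_e\right\}.
\end{equation}
They compute $(\mu_e,\sigma_e^2)$ as the mean and variance of the logit of a Beta variable that has the specified treatment proportion and Bhattacharyya coefficient.

The working distribution is essential to \eqref{eq:LYL}. Even when $Y(0)$ is independent of $X$ and the effect is constant, $V=S^2\bE(1/v)$. This is governed by the most extreme scores, and no overlap coefficient below one bounds it.

\section{Minimax sample size calculation}

We treat the design inputs as constraints that define a class of populations, and require the level and power to hold throughout the class.

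\subsection{Constraints on propensity scores}

Let $r\in(0,1)$ be the treatment proportion. Relative to the distribution of $X$, the covariate distributions of the two arms have densities $e/r$ and $(1-e)/(1-r)$. Their Bhattacharyya coefficient is therefore $\bE\kB(e)$, and their overlapping area is $\bE\kA(e)$, where
\[
\kB(u)=\left\{\frac{u(1-u)}{r(1-r)}\right\}^{1/2},\qquad
\kA(u)=\min\left\{\frac ur,\frac{1-u}{1-r}\right\}\le \kB(u).
\]
Both functions are concave, vanish at $0$ and $1$, and equal one at $r$. Fix $k\in\{\kB,\kA\}$ and $\phi\in(0,1]$.

\begin{assumption}\label{a:ps}
$Z$ is independent of $\{Y(0),Y(1)\}$ given $X$, and $e(X)=\expit(\theta'\tX)$ for some $\theta\in\mathbb R^{p+1}$. Moreover, $\bE e=r$ and $\bE k(e)\ge\phi$.
\end{assumption}

With $q=\min(r,1-r)$, define
\begin{equation}\label{eq:omega}
\omega=\begin{cases}
2\phi\{r(1-r)\}^{1/2},& k=\kB,\ \phi^2\le q/(1-q),\\
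q+(1-q)\phi^2,& k=\kB,\ \phi^2> q/(1-q),\\
\phi,& k=\kA,
\end{cases}
\qquad \chi=(1/\omega-1)^{1/2}.
\end{equation}
When $r=1/2$, $\omega=\phi$ for both coefficients. The next result shows that $\chi$ is the sharp bound on the coefficient of variation of $k(e)$.

\begin{proposition}\label{prop:extremal}
(i) Every random variable $e\in[0,1]$ with $\bE e=r$ and $\bE k(e)\ge\phi$ satisfies $\bE\{k(e)^2\}\le\{\bE k(e)\}^2/\omega$.

(ii) There is a random variable $e_*$ with $\bE e_*=r$ and $\bE k(e_*)=\bE\kB(e_*)=\phi$ that equals a constant $u_*\in(0,1)$ with probability $\omega$ and lies in $\{0,1\}$ otherwise.
\end{proposition}

The proof is in Appendix \ref{app:extremal}. In the extremal population, a fraction $\omega$ of the units is randomized and the rest have their treatment determined by their covariates.

\subsection{Constraints on potential outcomes}

Fix $S>0$, $R^2\in[0,1)$ and a constant $K\ge3/\omega$. The constant $K$ may be arbitrarily large and does not appear in the formula.

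\begin{assumption}\label{a:po}
$\bV\{Y(0)\}\le S^2$, and $\bE\{Y(0)-\ell(X)\}^2\le(1-R^2)S^2$ for some affine function $\ell$. In addition, $\bE\{Y(0)-\xi_0\}^4\le KS^4$ and $\bV(\Delta)\le KS\tau$.
\end{assumption}

This assumption imposes no model for the conditional mean or variance. If $S^2=\bV\{Y(0)\}$, then $R^2$ can be any lower bound on the R-squared of the linear regression of $Y(0)$ on $X$. Both $R^2=0$ and $R^2=\rho^2$ are valid choices, the latter because $W_e$ is affine in $X$. Thus the LYL model is included whenever its error has a finite fourth moment, and no new input is required for it.

To allow heterogeneity, fix $\nu_0,\nu_1\ge0$ and put $\nu=\nu_0+\nu_1$. Among the populations satisfying Assumptions \ref{a:ps} and \ref{a:po}, consider
\[
H_0(\tau):\ \ate=0,\ \ \bV\{\tau(X)\}\le\nu_0^2\tau^2;\qquad
H_1(\tau):\ \ate=\tau,\ \ \bV\{\tau(X)\}\le\nu_1^2\tau^2 .
\]
Constant effects correspond to $\nu=0$. Taking $\nu_0=0<\nu_1$ tests the absence of any conditional effect against a heterogeneous alternative.

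\subsection{Analytical formula for the minimal sample size}

Let $N^*$ be the least $N$ for which some test, possibly randomized, rejects with probability at most $\alpha$ under every population in $H_0(\tau)$ and with probability at least $\beta$ under every population in $H_1(\tau)$. The test may use the design inputs. Set $N^*=\infty$ if there is no such $N$.

\begin{theorem}\label{thm:main}
Let $\widetilde\tau\to0$ with $p$ and all other inputs fixed.
\begin{enumerate}
\item[(i)] If $\nu\chi<1$, then
\begin{equation}\label{eq:main}
N^*=\{1+o(1)\}\,\widetilde V^*\,\frac{(z_{1-\alpha}+z_\beta)^2}{\widetilde\tau^2},\qquad
\widetilde V^*=\frac{1-R^2}{r(1-r)\,\phi^2\,(1-\nu\chi)^2}.
\end{equation}
\item[(ii)] If $\nu\chi\ge1$, then $N^*=\infty$ for all sufficiently small $\widetilde\tau$.
\item[(iii)] Both conclusions remain true if the test is given the true propensity score. If $k=\kB$ and $\nu=0$, then \eqref{eq:main} also remains true when the law of $(X,Z)$ is fixed at any known law that satisfies Assumption \ref{a:ps} with $\bE\kB(e)=\phi$.
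\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:tools}--\ref{app:lower}. The form of the answer has a short explanation. Weighting with a tilting function $h(e)$ leads to the estimating function $h(e)(Z-e)\epsilon/v$, where $\epsilon=Y(0)-\ell(X)$. Its variance is $\bE\{h(e)^2\epsilon^2/v\}$, and its sensitivity to the effect is $\bE h(e)$. For $h=\kB$, the variance is $\bE(\epsilon^2)/\{r(1-r)\}$ however $\epsilon$ depends on $X$, and the sensitivity is the Bhattacharyya coefficient itself. By Proposition \ref{prop:extremal}, tilting shifts the estimand by at most $\chi\nu_j\tau$ under $H_j(\tau)$. The two hypotheses therefore stay $(1-\nu\chi)\tau$ apart.

\begin{corollary}\label{cor:compare}
Let $k=\kB$, $\nu=0$ and $\phi<1$. For all $r$ and $\rho$,
\[
\widetilde V^*\le\frac1{r(1-r)\phi^2}<\widetilde V ,
\]
whether $(\mu_e,\sigma_e^2)$ in \eqref{eq:LYL} is calibrated through the Beta distribution or exactly under the logit-normal distribution. With the Beta calibration and fixed $r$, $\widetilde V\ge\exp(9/\phi^2)$ for all sufficiently small $\phi$.
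\end{corollary}

The proof is in Appendix \ref{app:compare}.

\medskip\noindent\textbf{Remark 1.} For a constant effect, the design effect relative to the two-sample $z$-test is $(1-R^2)/\phi^2$. Formula \eqref{eq:LYL} increases with $\rho^2$, whereas \eqref{eq:main} with $R^2=\rho^2$ decreases. The penalty for association between measured confounders and the outcome is thus specific to the estimator behind \eqref{eq:LYL}. In \eqref{eq:main}, an investigator who does not know this association can safely set it to zero.

\medskip\noindent\textbf{Remark 2.} The hardest outcomes have conditional variance proportional to $v^{1/2}$. Assuming homoscedasticity brings only a limited saving. For $k=\kB$ and $\nu=0$, the argument of Appendix \ref{app:lower} with a constant variance gives the lower bound $(1-R^2)/\bE v$ in place of $\widetilde V^*$, for any fixed law of $(X,Z)$ with coefficient $\phi$. This is the familiar variance of regression-adjusted overlap weighting. By Proposition \ref{prop:extremal} it is at least $\omega\widetilde V^*$.

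\medskip\noindent\textbf{Remark 3.} Part (ii) marks the limit of planning from these summaries. When $r=1/2$, a guarantee for small effects exists if and only if $\nu^2(1-\phi)<\phi$. Otherwise, units whose treatment is almost determined by their covariates can account for the whole difference between the hypotheses. A further restriction, such as normality of $W_e$, is then unavoidable.

\section{Weighting estimators with an estimated propensity score}

The test used to prove Theorem \ref{thm:main} is built to be valid uniformly over all covariate distributions. This section treats two simpler estimators in a fixed population, which is the asymptotic framework of LYL. Both use the logistic maximum likelihood estimator $\widehat\theta$. Throughout the section, Assumption \ref{a:ps} holds, $X$ has a finite nonsingular covariance matrix, and $H=\bE(v\tX\tX')$.

\subsection{Square-root weights}

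Let $\widehat D_i=(Z_i-\widehat e_i)/\{\widehat e_i(1-\widehat e_i)\}^{1/2}$ be the Pearson residuals of the logistic fit. Define $(\widehat\tau_{\mathrm B},\widehat c)$ by the linear equations
\begin{equation}\label{eq:iv}
\sum_{i=1}^N\begin{pmatrix}\widehat D_i\\ \tX_i\end{pmatrix}\bigl(Y_i-\widehat\tau_{\mathrm B}Z_i-\widehat c\,'\tX_i\bigr)=0 .
\end{equation}
This is a regression of $Y$ on $(Z,X)$ with $\widehat D$ as the instrument for $Z$, an estimator of the type studied by Robins et al. (1992).

\begin{proposition}\label{prop:simple}
Suppose that $Y(1)=Y(0)+\tau$, $S^2=\bV\{Y(0)\}<\infty$, and $\bE\exp(t\|X\|)<\infty$ for some $t>0$. Let $\epsilon=Y(0)-c'\tX$ be the population least squares residual. Put $(1-R^2)S^2=\bE\epsilon^2$, $\phi=\bE\kB(e)$ and $d=\bE(v^{1/2}\epsilon\tX)$. Then
\[
N^{1/2}(\widehat\tau_{\mathrm B}-\tau)\Rightarrow
\mathsf N\left(0,\ \frac{(1-R^2)S^2-d'H^{-1}d}{r(1-r)\phi^2}\right).
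\]
The variance is at most $S^2\widetilde V^*$ with $\nu=0$, and equals it if $\bE\{Y(0)\mid X\}$ is affine.
\end{proposition}

The proof is in Appendix \ref{app:simple}. The law of $\widehat\tau_{\mathrm B}-\tau$ does not depend on $\tau$. Hence, at the sample size \eqref{eq:main}, rejecting when $\widehat\tau_{\mathrm B}>z_{1-\alpha}S(\widetilde V^*/N)^{1/2}$ gives limiting level at most $\alpha$ and limiting power at least $\beta$.

\subsection{Inverse probability weights}

Inverse probability weighting targets $\ate$ under any amount of heterogeneity, so it remains useful in the situation of Remark 3. Lunceford and Davidian (2004) show that the asymptotic variance of the H\'ajek estimator with fitted scores is
\begin{equation}\label{eq:LD}
V_0=V-d_0'H^{-1}d_0,\qquad d_0=\bE\bigl[\tX\{(1-e)(Y(1)-\xi_1)+e(Y(0)-\xi_0)\}\bigr].
\end{equation}
Under a normal linear model, the correction reduces to summary inputs. Write $W_e=\mu_e+\sigma_eU$ with $U\sim\mathsf N(0,1)$, and let
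\[
\kappa=\bE v,\qquad \lambda=\bE(vU^2)-\{\bE(vU)\}^2/\kappa .
\]
These are one-dimensional integrals determined by $(\mu_e,\sigma_e)$, and hence by $r$ and the Bhattacharyya coefficient (Cui et al., 2026, Section 3.1). Let $S_z^2$, $R_z^2$ and $\rho_z$ be the variance of $Y(z)$, its R-squared on $X$, and its correlation with $W_e$. Put
\[
a_z=\rho_zS_z,\qquad \bar a=(1-r)a_1+ra_0,\qquad
Q=(1-r)R_1^2S_1^2+rR_0^2S_0^2-r(1-r)\bV\{\tau(X)\}.
\]

\begin{theorem}\label{thm:ipw}
Suppose that $Y(z)=f_z(X)+\epsilon_z$, where $f_z$ is affine, $\bE(\epsilon_z\mid X)=0$ and $\bE(\epsilon_z^2\mid W_e)$ is a finite constant. Suppose also that $\{W_e,f_0(X),f_1(X)\}$ is jointly normal with $\sigma_e>0$. Then
\begin{equation}\label{eq:ipw}
V_0\le\sum_{z=0}^1S_z^2\Bigl[1+(1+\rho_z^2\sigma_e^2)\exp\{\sigma_e^2/2+(1-2z)\mu_e\}\Bigr]
-\kappa\sigma_e^2(a_1-a_0)^2-\frac{\bar a^2}{\lambda}-\frac{Q-\bar a^2}{\kappa},
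\end{equation}
with equality when $X$ is multivariate normal. For a constant effect, the right side is
\[
S^2\{\widetilde V-\rho^2/\lambda-(R^2-\rho^2)/\kappa\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:ipw}. Multiplying the right side of \eqref{eq:ipw} by $(z_{1-\alpha}+z_\beta)^2/\tau^2$ gives a first-order sample size for the Wald test. It is exact for normal covariates in any dimension and sufficient for the other covariate distributions in the theorem. For a constant effect it is strictly below \eqref{eq:LYL} whenever $R^2>0$.

\section{Numerical comparison}

Table \ref{tab:size} evaluates \eqref{eq:main} at the inputs of the synthetic example in LYL, where $r=1/2$ and $k=\kB$. The first five columns come from their Tables 1 and 2. The last three multiply their $z$-test size by $r(1-r)\widetilde V^*$ and round up. They are values of the formula and involve no new simulation.

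\begin{table}[ht]
\centering
\caption{Sample sizes for power $0.80$. IPW is formula \eqref{eq:LYL}, and OW is the LYL calculation for overlap weights.}
\label{tab:size}
\begin{tabular}{cccccccc}
\toprule
&&&\multicolumn{2}{c}{LYL}&\multicolumn{3}{c}{Theorem \ref{thm:main}}\\
\cmidrule(lr){4-5}\cmidrule(lr){6-8}
$\phi$&$R^2$&$z$-test&IPW&OW&$\nu=0$, $R^2$ set to $0$&$\nu=0$&$\nu=0.5$\\
\midrule
1.00&0.20&629&645&630&629&504&504\\
0.98&0.20&628&656&653&654&524&607\\
0.93&0.19&626&754&711&724&587&788\\
0.88&0.19&624&993&796&806&653&982\\
0.84&0.19&623&1290&877&883&716&1171\\
0.81&0.19&622&1617&918&949&768&1338\\
\bottomrule
\end{tabular}
\end{table}

At $\phi=0.81$, the requirement for a constant effect falls from 1617 to 768. With $R^2$ set to zero, it is within four percent of the calculation for overlap weights, although that calculation relies on a working distribution and homoscedasticity. Protection against worst-case heterogeneity is more expensive. At the same overlap, $\nu=1$ would require about 2900 units, and no sample size suffices once $\nu$ reaches about $2.06$.

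\section{Discussion}

The overlap coefficient was introduced into power analysis as a convenient way to calibrate a working distribution. Theorem \ref{thm:main} shows that it needs no such distribution: for a constant effect, $\phi^2$ is the fraction of the information in a covariate-adjusted randomized trial that an observational study is guaranteed to retain.

Our results have three limitations. First, like \eqref{eq:LYL}, they are first-order statements for small effects with fixed dimension and overlap. The stratified test in the proof may converge slowly when $p$ is large, and \eqref{eq:iv} is the more practical choice for a constant effect. Second, we retain unconfoundedness and a correctly specified logistic model. Third, Theorem \ref{thm:main} concerns heterogeneity that shrinks with the effect to be detected. Fixed heterogeneity and unequal outcome variances are covered only by Theorem \ref{thm:ipw}, under normality. Minimax formulas for survival outcomes and for multiple treatments are natural next questions.

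\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89, 1141--1177.
\item Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4, 467--489.
\item Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96, 187--199.
\item Cui, B., Yang, Y. and Yang, F. (2026). When does observational data help? Power and sample size calculation for combining randomized trials and observational studies. arXiv:2612.25961.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
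\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hong, T., Lim, D., Bae, W. and Ma, Y. (2026). Estimator-aligned prospective sample size determination for designs using inverse probability of treatment weighting. arXiv:2604.21658.
\item Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{Journal of Computer and System Sciences}, 54, 169--176.
\item Kwon, S. and Sun, L. (2025). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.
\item Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association}, 113, 390--400.
\item Liu, B., Yang, C. and Li, F. (2025). Sample size and power calculations for causal inference in observational studies. arXiv:2501.11181, version of May 2026.
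\item Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine}, 23, 2937--2960.
\item Robins, J. M., Mark, S. D. and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, 48, 479--495.
\item Shook-Sa, B. E. and Hudgens, M. G. (2022). Power and sample size for observational studies of point exposure effects. \emph{Biometrics}, 78, 388--398.
\item Wang, J. (2026). Overlap calibration weights for optimal treatment comparison. arXiv:2612.22419.
\item Yang, C., Liu, B. and Li, F. (2026a). Sample size and power calculations for causal inference with time-to-event outcomes. arXiv:2605.10088.
\item Yang, C., Lusk, J. B., Liu, B., Zhou, X., Mac Grory, B. and Li, F. (2026b). Sample size and power calculations for observational comparative studies: methods and software. arXiv:2612.47542.
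\item Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics}, 47, 965--993.
\item Zhu, K., Yang, S. and Wang, X. (2026). Power and sample size calculations for hybrid controlled trials. arXiv:2608.26475.
\end{list}

\appendix
\section{Proofs of propositions and theorems}

\subsection{Proof of Proposition \ref{prop:extremal}}\label{app:extremal}

For $k=\kA$, the bound $\kA\le1$ gives $\bE(k^2)\le\bE k\le(\bE k)^2/\phi$. For (ii), give $e_*$ masses $(1-r)(1-\phi)$, $\phi$ and $r(1-\phi)$ at $0$, $r$ and $1$.

Now let $k=\kB$. Replacing $e$ by $1-e$ if necessary, assume $r\le1/2$. Since $\omega$ increases with $\phi$, we may assume $\bE\kB(e)=\phi$. Put $m=\bE v^{1/2}=\phi\{r(1-r)\}^{1/2}$. Then $\omega=2m$ if $m\le r$, and $\omega=r+m^2/r$ otherwise.

Let $G(x)=x/2$ on $[0,1]$ and $G(x)=x^2/(1+x^2)$ on $[1,\infty)$. Both pieces are concave, and their values and slopes agree at $1$. Hence $G$ is concave, and $G(x)\ge x^2/(1+x^2)$ for all $x\ge0$. Let $\bE_1$ denote expectation under the probability measure with density $e/r$, and let $x=\{(1-e)/e\}^{1/2}$. Then $\bE_1x=m/r$, and Jensen's inequality gives
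\[
\bE v=r\bE_1\{x^2/(1+x^2)\}\le rG(m/r)=m^2/\omega .
\]
This is (i). For (ii), if $m\le r$, put masses $1-r-m$, $2m$ and $r-m$ at $0$, $1/2$ and $1$. If $m>r$, put mass $\omega$ at $r/\omega$ and the rest at $0$. In both cases $\bE e_*=r$ and $\bE\{e_*(1-e_*)\}^{1/2}=m$. \qed

\subsection{Auxiliary results for Theorem \ref{thm:main}}\label{app:tools}

Write $e_\vartheta(x)=\expit\{(1,x')\vartheta\}$. We use three published results.

\begin{enumerate}
\item[(F1)] Suppose a class of $[0,1]$-valued functions has subgraphs of finite VC dimension and contains the regression function of a $[0,1]$-valued response. A least squares fit from $n_0\ge2$ observations then has expected squared $L_2$ error at most $C\log(n_0)/n_0$, where $C$ depends only on the VC dimension (Gy\"orfi et al., 2002, Theorem 11.5). Minimizing the empirical mean squared error only to within $1/n_0$ adds $2/n_0$ in that proof. This applies to $\{e_\vartheta\}$, which is a monotone transform of a finite-dimensional linear space.
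\item[(F2)] The sets computed by a fixed feedforward network with logistic hidden units and a threshold output have finite VC dimension (Karpinski and Macintyre, 1997). In particular, this holds for the class $\mathcal C$ of all sets $\{x:b_1e_{\vartheta_1}(x)+b_2e_{\vartheta_2}(x)>t\}$.
\item[(F3)] For every class of sets of finite VC dimension there are $C$ and $\gamma\in(0,1)$ such that any $n$ points can be ordered so that each set of the class separates at most $Cn^{1-\gamma}$ consecutive pairs (Chazelle and Welzl, 1989). A set separates a pair if it contains exactly one member.
\end{enumerate}

Order $x_1,\dots,x_n$ as in (F3) for the class $\mathcal C$, placing repeated points next to each other. The constants depend only on $p$. The ordering can be chosen measurably, because rational parameters produce every trace of $\mathcal C$ on a finite set. Identify a function $F$ with the vector of its values at these points, let $\|F\|_a$ be the unnormalized $\ell_a$ norm, and put $\TV(F)=\sum_{i<n}|F(x_{i+1})-F(x_i)|$.

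\begin{lemma}\label{lem:path}
With $C$ depending only on $p$:
\begin{enumerate}
\item[(i)] $\TV(e_\vartheta)\le Cn^{1-\gamma}$ for every $\vartheta$, and $\TV(\ell_M)\le CMn^{1-\gamma}$ for every affine function truncated to $[-M,M]$, denoted $\ell_M$;
\item[(ii)] $\TV(\delta)\le Cn^{(1-\gamma)/2}\|\delta\|_2$ for every $\delta=e_{\vartheta_1}-e_{\vartheta_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\TV(F)=\int n_F(t)\,dt$, where $n_F(t)$ counts the consecutive pairs separated by $\{F>t\}$. For each function in the lemma these sets belong to $\mathcal C$, so $n_F(t)\le Cn^{1-\gamma}$. Integrating over the range of $F$ gives (i). If $\{\delta>t\}$ separates a pair, then one member has $|\delta|\ge|t|$. Hence also $n_\delta(t)\le2\|\delta\|_2^2/t^2$. Part (ii) follows from $\int_{\mathbb R}\min(a,b/t^2)\,dt=4(ab)^{1/2}$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}

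Rescale so that $S=1$. Put $s=(1-R^2)^{1/2}$ and $c^*=\widetilde V^*(z_{1-\alpha}+z_\beta)^2$. Fix $c>c^*$ and let $N=\lceil c/\tau^2\rceil$. We construct a test with the required level and power for all small $\tau$.

\paragraph{The test.} For $\eta\in(0,\phi/2)$, let $J=\lceil1/\eta\rceil$ and
\[
\sigma_\eta=\frac{J}{J-1}\,\frac{s}{\{r(1-r)\}^{1/2}(\phi-\eta)},\qquad
\chi_\eta=\left\{\frac{\phi^2}{\omega(\phi-\eta)^2}-1\right\}^{1/2}.
\]
Since $c>c^*$ and $\nu\chi<1$, we can fix $\eta$ so small that
\begin{equation}\label{eq:margin}
x_\eta:=\{(1-\eta)c\}^{1/2}(1-\nu\chi_\eta)/\sigma_\eta-z_{1-\alpha}-\eta>z_\beta .
\end{equation}
Define $h(u)=\max\{k(u)-\eta,0\}$ and $g(u)=h(u)/\{u(1-u)\}$, with $g(0)=g(1)=0$. Both vanish near $0$ and $1$, and both are bounded and Lipschitz. Because $h\le\kB$,
\begin{equation}\label{eq:g}
g(u)^2u(1-u)\le1/\{r(1-r)\}.
\end{equation}

Use $n=J\lfloor(1-\eta)N/J\rfloor$ units as the main sample. From the other $n_0=N-n$ units, compute an approximate least squares logistic fit $\widetilde e$ as in (F1). Order the main sample by its covariates as in Appendix \ref{app:tools}, and divide it into consecutive blocks of $J$ units. Write $\widetilde e_i=\widetilde e(X_i)$. Let $g_i=g(\widetilde e_j)$, where $j$ is the first unit in the block of $i$.

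For $y\in\mathbb R^n$, let $(\Pi y)_i$ be $y_i$ minus the mean of the other $J-1$ entries in its block. The matrix $\Pi$ is $J/(J-1)$ times an orthogonal projection, and it commutes with multiplication by $(g_i)$. It satisfies $\|\Pi y\|_a\le2\|y\|_a$ for $1\le a\le\infty$, and $\|\Pi y\|_1\le J\TV(y)$. Define
\[
T=\sum_{i=1}^ng_i(Z_i-\widetilde e_i)(\Pi Y)_i,\qquad \widehat\tau=T\Big/\sum_{i=1}^nh(\widetilde e_i),
\]
with $\widehat\tau=0$ if the denominator vanishes. The test rejects when
\begin{equation}\label{eq:test}
\widehat\tau>\nu_0\chi_\eta\tau+(z_{1-\alpha}+\eta)\sigma_\eta n^{-1/2}.
\end{equation}

\paragraph{Preliminary bounds.} Take any sequence $\tau\to0$ and any corresponding sequence of populations in $H_0(\tau)\cup H_1(\tau)$. All stochastic orders below refer to this sequence, and constants depend only on the inputs, $c$ and $\eta$. Since $\Pi$ annihilates constants, we may assume $\xi_0=0$. Put $\delta_i=e_i-\widetilde e_i$. Markov's inequality, (F1), Assumption \ref{a:po} and $n\tau^2\to(1-\eta)c$ give
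\begin{equation}\label{eq:orders}
\|\delta\|_2^2=O_p(\log n),\quad \|Y(0)\|_4^4=O_p(n),\quad \bE\|\Delta\|_2^2=O(n^{1/2}),\quad \bE\sum_i\tau(X_i)^2=O(1).
\end{equation}
The difference $|g_i-g(e_i)|$ is at most a constant times the sum of $|\delta_i|$ and the range of $\widetilde e$ over the block of $i$. That range is at most one, so Lemma \ref{lem:path}(i) gives
\begin{equation}\label{eq:gclose}
\sum_i\{g_i-g(e_i)\}^2\le C\{\|\delta\|_2^2+J\TV(\widetilde e)\}=o_p(n).
\end{equation}
As $h$ is bounded and Lipschitz, we also have $n^{-1}\sum_ih(\widetilde e_i)=\bE h(e)+o_p(1)$.

Let $\zeta_i=Z_i-e_i$, and write $i\sim j$ for distinct units in the same block. Substituting $Y_i=Y_i(0)+Z_i\Delta_i$ gives $T=T_1+T_2-T_3+T_4$, where
\begin{align*}
T_1&=\sum_ig_i\zeta_i\{\Pi Y(0)\}_i, & T_2&=\sum_ig_i\zeta_iZ_i\Delta_i,\\
T_3&=\frac1{J-1}\sum_i\sum_{j\sim i}g_i\zeta_iZ_j\Delta_j, & T_4&=\sum_ig_i(\Pi\delta)_iY_i .
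\end{align*}
Let $\mathcal G$ be generated by the $n_0$ fitting units and the main-sample covariates. Let $\mathcal F$ be generated by $\mathcal G$ and the main-sample potential outcomes. The ordering and the $g_i$ are $\mathcal G$-measurable. Given $\mathcal F$, the $Z_i$ are independent Bernoulli$(e_i)$ variables.

\paragraph{The term $T_4$.} Lemma \ref{lem:path}(ii) gives $\|\Pi\delta\|_1\le Cn^{(1-\gamma)/2}\|\delta\|_2$. Therefore
\[
\|\Pi\delta\|_{4/3}\le\|\Pi\delta\|_1^{1/2}\|\Pi\delta\|_2^{1/2}\le Cn^{(1-\gamma)/4}\|\delta\|_2 .
\]
By H\"older's inequality and \eqref{eq:orders},
\[
|T_4|\le C\|\Pi\delta\|_{4/3}\|Y(0)\|_4+C\|\delta\|_2\|\Delta\|_2
=O_p\bigl\{(n^{1/2-\gamma/4}+n^{1/4})(\log n)^{1/2}\bigr\}=o_p(n^{1/2}).
\]

\paragraph{The term $T_3$.} Given $\mathcal F$, the contributions of different blocks are independent and have mean zero. Each is bounded by a constant times the sum of $|\Delta_j|$ over its block. Thus $\bE T_3^2\le CJ\bE\|\Delta\|_2^2=o(n)$.

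\paragraph{The term $T_2$.} Given $\mathcal G$, the summands are independent with means $g_iv_i\tau(X_i)$, and $\bE\bV(T_2\mid\mathcal G)\le C\bE\|\Delta\|_2^2=o(n)$. By the Cauchy--Schwarz inequality, \eqref{eq:orders} and \eqref{eq:gclose}, replacing $g_iv_i$ by $g(e_i)v_i=h(e_i)$ changes the sum of the means by $o_p(n^{1/2})$. The resulting sum does not depend on the ordering and has variance $O(1)$. Hence
\[
T_2=n\bE\{h(e)\tau(X)\}+o_p(n^{1/2}).
\]

\paragraph{The term $T_1$.} Given $\mathcal F$, the variable $n^{-1/2}T_1$ is a sum of independent centered terms, with variance $s_n^2=n^{-1}\sum_ig_i^2v_i\{\Pi Y(0)\}_i^2$. By the Cauchy--Schwarz inequality, \eqref{eq:orders} and \eqref{eq:gclose}, replacing $g_i$ by $g(e_i)$ changes $s_n^2$ by $o_p(1)$. Then \eqref{eq:g} gives
\[
r(1-r)s_n^2\le n^{-1}\|\Pi Y(0)\|_2^2+o_p(1).
\]
Fix $M>0$, and let $\ell_M$ be the function in Assumption \ref{a:po} truncated to $[-M,M]$. Truncation is a contraction, and it changes $Y(0)$ by at most $K^{1/2}/M$ in $L_2$. So $\bE\{Y(0)-\ell_M\}^2\le(s+K^{1/2}/M)^2$. The fourth moment of $Y(0)-\ell_M$ is bounded, and Chebyshev's inequality gives
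\[
n^{-1/2}\|Y(0)-\ell_M\|_2\le s+K^{1/2}/M+o_p(1).
\]
Also $\|\Pi\ell_M\|_2^2\le2MJ\TV(\ell_M)=o(n)$ by Lemma \ref{lem:path}(i). Since $M$ is arbitrary and $\Pi$ has operator norm $J/(J-1)$, it follows that $s_n\le(\phi-\eta)\sigma_\eta+o_p(1)$.

The summands of $n^{-1/2}T_1$ are bounded by the $\mathcal F$-measurable variable $Cn^{-1/2}\|Y(0)\|_4=O_p(n^{-1/4})$. On $\{s_n\ge n^{-1/8}\}$, the Berry--Esseen theorem places the conditional distribution function within $O_p(n^{-1/8})$ of that of $\mathsf N(0,s_n^2)$. On the complement, the conditional variance is at most $n^{-1/4}$. Consequently, for every $x>0$ and either sign,
\begin{equation}\label{eq:tail}
\limsup\Pr\{\pm n^{-1/2}T_1\ge x(\phi-\eta)\sigma_\eta\}\le1-\Phi(x).
\end{equation}

\paragraph{Level and power.} Let $\phi_P=\bE k(e)\ge\phi$. Then $\bE h(e)\ge\phi_P-\eta\ge\phi_P(\phi-\eta)/\phi$, and $\bE\{h(e)^2\}\le\phi_P^2/\omega$ by Proposition \ref{prop:extremal}. The coefficient of variation of $h(e)$ is thus at most $\chi_\eta$. With $\tau^h=\bE\{h(e)\tau(X)\}/\bE h(e)$, we obtain
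\begin{equation}\label{eq:bias}
|\tau^h-\ate|=\frac{|\mathrm{cov}\{h(e),\tau(X)\}|}{\bE h(e)}\le\nu_j\chi_\eta\tau\quad\text{under }H_j(\tau).
\end{equation}
In particular $\tau^h=O(n^{-1/2})$. Combining the four terms gives
\[
n^{1/2}(\widehat\tau-\tau^h)=n^{-1/2}T_1/\bE h(e)+o_p(1),\qquad \bE h(e)\ge\phi-\eta .
\]
Under $H_0(\tau)$, rejection in \eqref{eq:test} implies $n^{1/2}(\widehat\tau-\tau^h)>(z_{1-\alpha}+\eta)\sigma_\eta$, by \eqref{eq:bias}. Under $H_1(\tau)$, failure to reject implies $-n^{1/2}(\widehat\tau-\tau^h)\ge x_\eta\sigma_\eta+o(1)$. By \eqref{eq:tail} and \eqref{eq:margin}, the two error probabilities have upper limits at most
\[
1-\Phi(z_{1-\alpha}+\eta)<\alpha\qquad\text{and}\qquad1-\Phi(x_\eta)<1-\beta .
\]
The sequence of populations was arbitrary, so the same bounds hold for the suprema over the two hypotheses. Hence $N^*\le\lceil c/\tau^2\rceil$ for all small $\tau$, and $\limsup\tau^2N^*\le c^*$. \qed

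\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}\label{app:lower}

Keep $S=1$ and $s=(1-R^2)^{1/2}$, and fix $s_0\in(0,s)$. Take $e_*$ from Proposition \ref{prop:extremal}. For $\varepsilon\in(0,1)$, let
\[
e=(1-\varepsilon)e_*+\varepsilon r,\qquad X=(\logit e,0,\dots,0)',\qquad Z\mid X\sim\text{Bernoulli}(e).
\]
This propensity score is logistic and has mean $r$. Concavity of $k$ gives $\bE k(e)\ge\phi$. Put $m_\varepsilon=\bE v^{1/2}$ and $m=\phi\{r(1-r)\}^{1/2}$. As $\varepsilon\to0$, we have $m_\varepsilon\to m$ and $\bE v\to m^2/\omega$.

Let $A=\{1(e_*=u_*)-\omega\}/\{\omega(1-\omega)\}^{1/2}$, or $A=0$ if $\omega=1$. This is a function of $X$ with mean zero and variance at most one, and $A=\chi$ when $e_*=u_*$. With an independent standard normal variable $E$, define populations $P_0$ and $P_1$ by
\[
Y(z)=(z-e)\tau_j(X)+s_0(v^{1/2}/m_\varepsilon)^{1/2}E,\qquad
\tau_0(X)=\nu_0\tau A,\qquad\tau_1(X)=\tau(1-\nu_1A).
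\]
The noise term has variance $s_0^2<s^2$. Its fourth moment is $3s_0^4\bE v/m_\varepsilon^2$, which tends to $3s_0^4/\omega<K$. The other term is bounded by a constant times $\tau$, uniformly in $\varepsilon$, and $\bV(\Delta)\le\nu_j^2\tau^2$. Hence there are $\bar\varepsilon,\bar\tau>0$ such that $P_j\in H_j(\tau)$ whenever $\varepsilon\le\bar\varepsilon$ and $\tau\le\bar\tau$.

The two populations have the same law of $(X,Z)$. Given all $(X_i,Z_i)$, the outcome vectors are normal with a common covariance matrix. Their squared Mahalanobis distance is
\[
\Lambda^2=\frac{\tau^2m_\varepsilon}{s_0^2}\sum_{i=1}^N\frac{(Z_i-e_i)^2(1-\nu A_i)^2}{v_i^{1/2}} .
\]
Its mean is $N\tau^2I_\varepsilon$, where
\[
I_\varepsilon=\frac{m_\varepsilon}{s_0^2}\bE\{v^{1/2}(1-\nu A)^2\}\longrightarrow\frac{m^2(1-\nu\chi)^2}{s_0^2}\qquad(\varepsilon\to0).
\]
By the Neyman--Pearson lemma, a test with conditional size $a$ has conditional power at most $\Phi\{\Phi^{-1}(a)+\Lambda\}$. For $t>0$, the map $a\mapsto\Phi\{\Phi^{-1}(a)+t\}$ is increasing and concave, since its derivative is $\exp\{-t\Phi^{-1}(a)-t^2/2\}$. By Jensen's inequality, a test of level $\alpha$ under $P_0$ has power under $P_1$ at most
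\begin{equation}\label{eq:NP}
\Phi(t-z_{1-\alpha})+\Pr(\Lambda>t).
\end{equation}

For (i), let $0<c<c^*$. Choose $s_0$ close to $s$, then $\varepsilon$ small, and then $t$, so that $(cI_\varepsilon)^{1/2}<t<z_{1-\alpha}+z_\beta$. With $N=\lfloor c/\tau^2\rfloor$, the law of large numbers gives $\Lambda^2\to cI_\varepsilon$ in probability. So \eqref{eq:NP} is less than $\beta$ for small $\tau$. A test based on fewer units is also a test based on $N$ units, and therefore $N^*>N$. This proves $\liminf\tau^2N^*\ge c^*$.

For (ii), reduce $\nu_0$ and $\nu_1$ until $\nu\chi=1$, which only shrinks the hypotheses. Fix $\tau\le\bar\tau$, any $N$, and $0<t<z_{1-\alpha}+z_\beta$. Now $\bE\Lambda^2\to0$ as $\varepsilon\to0$, so \eqref{eq:NP} is less than $\beta$ for small $\varepsilon$.

For (iii), the upper bound persists when the test is given more information or the hypotheses are made smaller. The lower bounds persist when $e$ is known, because $P_0$ and $P_1$ share it. For a fixed law of $(X,Z)$ with $\bE\kB(e)=\phi$ and $\nu=0$, use the same outcomes with $A=0$ and with $m$ in place of $m_\varepsilon$. Proposition \ref{prop:extremal}(i) bounds the fourth moment of the noise by $3s_0^4/\omega<K$. The argument for (i) then applies with $m^2/s_0^2$ in place of $I_\varepsilon$. \qed

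\subsection{Proof of Corollary \ref{cor:compare}}\label{app:compare}

Under either calibration, $\mu_e$ and $\sigma_e^2>0$ are the mean and variance of a variable $W$ with
\[
\bE\frac1{2\cosh(W/2)}=m=\phi\{r(1-r)\}^{1/2}.
\]
For $x>0$, the derivative of $\log\cosh x^{1/2}$ is $\tanh(x^{1/2})/(2x^{1/2})$, which is decreasing and less than $1/2$. The first property makes $1/\cosh(x^{1/2}/2)$ log-convex, hence convex. Applying Jensen's inequality to $W^2$, and then the second property, gives
\[
m^{-2}\le2+2\cosh\{(\mu_e^2+\sigma_e^2)^{1/2}\}<2+2\exp(\sigma_e^2/2)\cosh\mu_e\le\widetilde V .
\]
For the $\mathsf{Beta}(a,b)$ calibration, $r=a/(a+b)$ and
\[
\phi=(ab)^{1/2}\,\frac{\Gamma(a+1/2)\Gamma(b+1/2)}{\Gamma(a+1)\Gamma(b+1)},
\]
and $a,b\to0$ as $\phi\to0$ with $r$ fixed (LYL, Proposition 1). Hence $\phi^2/(ab)\to\pi^2>9$. The trigamma function satisfies $\psi'(a)>a^{-2}$, so $\log\widetilde V>\sigma_e^2/2=\{\psi'(a)+\psi'(b)\}/2>1/(ab)$. \qed

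\subsection{Proof of Proposition \ref{prop:simple}}\label{app:simple}

Let $\mathbb P_N$ denote the sample mean. The Pearson residual at the parameter $\vartheta$ is
\[
D(\vartheta)=(2Z-1)\exp\{-(2Z-1)\vartheta'\tX/2\},\qquad \partial D(\vartheta)/\partial\vartheta=-|D(\vartheta)|\tX/2 .
\]
Write $D=D(\theta)$. Given $\{X,Y(0)\}$, the variables $D$, $D^2$, $|D|$ and $DZ$ have means $0$, $1$, $2v^{1/2}$ and $v^{1/2}$, respectively.

For $\|\vartheta-\theta\|\le t/2$, we have $|D(\vartheta)|\le|D|\exp(t\|\tX\|/4)$. By these conditional moments and the Cauchy--Schwarz inequality, $D(\vartheta)F$ and its derivative have integrable envelopes on this ball when $F$ is $Z$, $\epsilon$ or a coordinate of $\tX$. The uniform law of large numbers therefore applies to them. The maximum likelihood estimator has the usual expansion $\widehat\theta-\theta=H^{-1}\mathbb P_N\tX(Z-e)+o_p(N^{-1/2})$. The mean value theorem now gives
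\[
\mathbb P_N\widehat DZ=m+o_p(1),\qquad \mathbb P_N\widehat D\tX=O_p(N^{-1/2}),
\]
\[
\mathbb P_N\widehat D\epsilon=\mathbb P_N\{D\epsilon-d'H^{-1}\tX(Z-e)\}+o_p(N^{-1/2}),
\]
where $m=\bE v^{1/2}=\phi\{r(1-r)\}^{1/2}$.

Substitute $Y=\tau Z+c'\tX+\epsilon$ in \eqref{eq:iv}. The coefficient matrix converges to a nonsingular block triangular matrix, and $\mathbb P_N\tX\epsilon=o_p(1)$. Thus $\widehat c-c=o_p(1)$, and the first equation yields
\[
\{m+o_p(1)\}(\widehat\tau_{\mathrm B}-\tau)=\mathbb P_N\{D\epsilon-d'H^{-1}\tX(Z-e)\}+o_p(N^{-1/2}).
\]
Since $\bE(D^2\epsilon^2)=\bE\epsilon^2$ and $\bE\{D\epsilon\tX(Z-e)\}=d$, the centered summand has variance $\bE\epsilon^2-d'H^{-1}d$. The central limit theorem gives the stated limit. If $\bE\{Y(0)\mid X\}$ is affine, then $\bE(\epsilon\mid X)=0$ and $d=0$. \qed

\subsection{Proof of Theorem \ref{thm:ipw}}\label{app:ipw}

By joint normality, $f_z(X)-\xi_z=a_zU+L_z$, where $(L_0,L_1)$ is centered, affine in $X$ and independent of $U$. Hence $\bE[\{Y(z)-\xi_z\}^2\mid U]=S_z^2+a_z^2(U^2-1)$. We have $1/e=1+\exp(-W_e)$, $1/(1-e)=1+\exp(W_e)$, and
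\[
\bE\{(U^2-1)\exp(\pm\sigma_eU)\}=\sigma_e^2\exp(\sigma_e^2/2).
\]
Substituting in \eqref{eq:V} shows that $V$ is the sum over $z$ in \eqref{eq:ipw}.

In \eqref{eq:LD}, $d_0=\bE(\tX G)$ with $G=\{a_1-e(a_1-a_0)\}U+(1-e)L_1+eL_0$. Therefore
\begin{equation}\label{eq:var}
d_0'H^{-1}d_0=\max_{\ell\ \mathrm{affine}}\{2\bE(\ell G)-\bE(v\ell^2)\}.
\end{equation}
Put $\bar u=\bE(vU)/\kappa$ and $\bar L=(1-r)L_1+rL_0$. Consider $\ell=c_0+c_1(U-\bar u)+L$, where $L$ is centered and affine in $X$, and $(L,L_0,L_1)$ is independent of $U$. Gaussian integration by parts gives
\[
\bE(eU)=\sigma_e\kappa,\qquad \bE\{eU(U-\bar u)\}=\bE\{e+\sigma_ev(U-\bar u)\}=r .
\]
Also $\bE\{v(U-\bar u)^2\}=\lambda$. For such $\ell$, the objective in \eqref{eq:var} is therefore
\[
\{-2c_0\sigma_e\kappa(a_1-a_0)-\kappa c_0^2\}+\{2c_1\bar a-\lambda c_1^2\}+\{2\bE(L\bar L)-\kappa\bE L^2\}.
\]
It is maximized at $c_0=-\sigma_e(a_1-a_0)$, $c_1=\bar a/\lambda$ and $L=\bar L/\kappa$. Consequently
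\[
d_0'H^{-1}d_0\ge\kappa\sigma_e^2(a_1-a_0)^2+\bar a^2/\lambda+\bE(\bar L^2)/\kappa .
\]
If $X$ is multivariate normal, every affine $\ell$ has the form considered, so equality holds. Finally,
\[
\bar a^2+\bE\bar L^2=\bV\{(1-r)f_1+rf_0\}=(1-r)\bV(f_1)+r\bV(f_0)-r(1-r)\bV(f_1-f_0)=Q ,
\]
which proves \eqref{eq:ipw}. For a constant effect, $a_0=a_1=\rho S$ and $Q=R^2S^2$. \qed

\end{document}
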